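# The Effective Dimension as a Variance Guarantee for Partial Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial importance sampling changes the distribution of only a few coordinates of a high-dimensional integral. Neddermeyer (2008) selects them so that they explain 90% of the variance of the payout. This article asks which explained fraction guarantees a bounded relative error, regardless of dimension and rarity. In general no fraction does, even for log-concave payouts. The answer changes when the fraction $\gamma$ is computed for the square root of the payout. For log-concave inputs and payouts, a guarantee then exists exactly when $\gamma>8/9$. The worst relative variance of the best partial proposal is of order $(1-\gamma)(9\gamma-8)^{-3/2}$. For Gaussian inputs the threshold disappears and the relative variance is at most $\gamma^{-4}-1$, with an optimal exponent. Arithmetic Asian and basket calls, which are not log-concave, obey a polynomial bound under a sharp condition on the strike.

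## 1. INTRODUCTION

Importance sampling (IS) is a standard tool for pricing options that rarely pay. Flexible proposals are hard to estimate in high dimension, so it is attractive to apply IS to a few coordinates only. Neddermeyer (2008) does this nonparametrically. He chooses the coordinates through the effective dimension (ED) of Caflisch, Morokoff, and Owen (1997), requiring that they explain a fraction $\gamma=0.9$ of the variance. This value is empirical.

It is not clear that any such rule can work. For an event of probability $10^{-8}$, a tenth of the crude Monte Carlo (MC) variance is still $10^7$ times the squared mean. Moreover, the variance of an IS estimator can be dominated by regions that hardly contribute to the ED.

Existing guarantees for subspace methods mostly use weaker measures of error. Zahm et al. (2022) bound the Kullback–Leibler divergence by means of gradients, and Uribe et al. (2021) apply this to smoothed rare events. Cui and Tong (2022) treat the Hellinger distance, and Li, Marzouk, and Zahm (2023) treat $\alpha$-divergences with $0<\alpha\le1$. The IS variance corresponds to $\alpha=2$. Ullmann (2026) bounds the explained fraction itself for Gaussian half-spaces. Wang, Katsevich, and Tong (2026) obtain high-dimensional error bounds for a proposal that acts on all coordinates.

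We show that the ED of the square root of the payout does control the variance, and we determine the price of this control. The main result is the threshold $8/9$ together with its critical exponent $3/2$. The empirical value $0.9$ happens to lie just above the threshold. No smoothness is assumed, so digital and knock-out features are allowed.

The closest results are those of Chen (2023) and of Fernández-Unzueta, Melbourne, and Palafox-Castillo (2025). The latter compare Rényi divergences between a Gaussian distribution and its log-concave reweightings. Their result contains the case of our Theorem 2 in which no coordinate is selected, and our proof of that theorem extends Chen's argument. Theorems 1 and 3 require different methods.

Sections 2 and 3 introduce the two quantities to be compared. Section 4 gives the threshold. Gaussian models are treated in Section 5 and arithmetic calls in Section 6. Section 7 concludes, and the theorems are proved in the appendices.

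## 2. PARTIAL IMPORTANCE SAMPLING

Split the input into the selected coordinates $x=\mathbf x_u$ and the remaining ones $y=\mathbf x_{-u}$. The random vectors $X$ and $Y$ are independent, with densities $p(x)$ and $p(y)$. The payout $\varphi\ge0$ has price $I=\mathbf E\varphi(X,Y)\in(0,\infty)$. For $\alpha>0$, put

$$m_\alpha(x)=\{\mathbf E\,\varphi(x,Y)^\alpha\}^{1/\alpha},\qquad J(\alpha)=\mathbf E\,m_\alpha(X).$$

In particular, $J(1)=I$.

Partial IS draws $x$ from a proposal $q$, draws $y$ from $p$, and averages $\varphi(x,y)p(x)/q(x)$. With $N$ samples its variance is $I^2\{R(q)-1\}/N$, where

$$R(q)=I^{-2}\int \frac{m_2(x)^2p(x)^2}{q(x)}\,dx .$$

By the Cauchy–Schwarz inequality, the best proposal is $q\propto m_2p$, and

$$R_u:=\min_qR(q)=J(2)^2/I^2. \tag{1}$$

This is well known (Chen and Choe 2019; Llorente et al. 2022). Chen and Choe also study nonparametric estimates of this proposal.

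Neddermeyer (2008) estimates instead the marginalized proposal $\breve q=m_1p/I$. No guarantee is possible for $\breve q$ itself.

*Example 1. Digital options.* Let $\varphi$ be an indicator with $m_1>0$ almost everywhere. Then $m_2^2=m_1$, so $R(\breve q)=1/I$. This is exactly the value for crude MC, however weakly $\varphi$ depends on $y$.

All results below therefore concern $R_u$.

## 3. EFFECTIVE DIMENSION

The fraction of the variance of a function $\psi$ explained by $u$ is

$$S_u(\psi)=\operatorname{Var}\mathbf E[\psi\mid X]\,/\operatorname{Var}\psi .$$

The ED of $\psi$ is the smallest $|u|$ with $S_u(\psi)\ge\gamma$. Let $Y'$ be an independent copy of $Y$. Adding $(\mathbf E\psi)^2$ to the numerator and the denominator gives

$$S_u(\psi)\le\bar S_u(\psi):=\mathbf E[\psi(X,Y)\psi(X,Y')]\,/\,\mathbf E\psi^2 .$$

The two fractions differ by at most $(\mathbf E\psi)^2/\mathbf E\psi^2$, which is small for rare events. We work with

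$$\rho_u:=\bar S_u(\sqrt\varphi)=J(1/2)/I. \tag{2}$$

If $(X,Y)$ is drawn from the optimal proposal $\varphi p/I$ and $Y'$ from $p$, then $\{\varphi(X,Y')/\varphi(X,Y)\}^{1/2}$ has mean $\rho_u$ and second moment at most one. Thus $n$ such draws estimate $\rho_u$ with standard error at most $n^{-1/2}$.

Hölder's inequality gives $m_1\le m_{1/2}^{1/3}m_2^{2/3}$ and then $I^3\le J(1/2)J(2)^2$. Hence, for every payout,

$$R_u\ge1/\rho_u. \tag{3}$$

The question is whether (3) can be reversed. The next two examples show that the square root and a shape assumption are both needed. In both, $X$ and $Y$ are scalar standard normal variables.

*Example 2. A log-concave payout.* Let $\varphi=\exp\{tx/2-(x-t-\epsilon y)^2/2\}$. Substituting $x-t$ for $x$ shows that $\bar S_u(\varphi)$ does not depend on $t$, and it tends to one as $\epsilon\to0$. We have $\mathbf E[\varphi\mid Y=y]\propto\exp\{-(t/2+\epsilon y)^2/4\}$. For fixed $\epsilon>0$ and $t\to\infty$, Minkowski's inequality gives

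$$\log R_u\ge\log\frac{\mathbf E\big[\mathbf E[\varphi\mid Y]^2\big]}{I^2}=\frac{\epsilon^2t^2}{8(1+\epsilon^2)(2+\epsilon^2)}+O(1).$$

Since $I^2/\mathbf E\varphi^2\le1/R_u$, it follows that $S_u(\varphi)\to\bar S_u(\varphi)$. So no condition $S_u(\varphi)\ge\gamma$ with $\gamma<1$ bounds $R_u$.

*Example 3. A two-asset digital.* Let $\varphi$ be the indicator of $\{x>t\}\cup\{y>t'\}$, where the two events have probabilities $a$ and $\epsilon a$. Then $I\le(1+\epsilon)a$, $J(1/2)\ge a$, and $J(2)^2\ge\epsilon a$. Thus $\rho_u\ge1/(1+\epsilon)$, while $R_u\to\infty$ as $a\to0$.

## 4. LOG-CONCAVE MODELS

A nonnegative function is log-concave if its logarithm, which may equal $-\infty$, is concave. Suppose that log-prices are affine in the inputs. Then arithmetic Asian and basket puts, geometric calls, and calls on a minimum are log-concave. So are their digital versions and their versions with knock-out barriers on the asset prices.

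Let $W(\gamma)$ be the supremum of $R_u-1$ over all dimensions and all log-concave $p(x)$, $p(y)$, and $\varphi$ with $\rho_u\ge\gamma$.

**Theorem 1.** *If $\gamma\le8/9$, then $W(\gamma)=\infty$. There are absolute constants $c,C>0$ such that, for $8/9<\gamma<1$,*

$$c\,\frac{1-\gamma}{(9\gamma-8)^{3/2}}\le W(\gamma)\le C\,\frac{1-\gamma}{(9\gamma-8)^{3/2}}. \tag{4}$$

*In the same range, with $\delta=\sqrt{1-\gamma}$,*

$$1+W(\gamma)\le\Big(\frac{1-\delta}{1-3\delta}\Big)^2. \tag{5}$$

*Proof.* See Appendix A.

The theorem also holds with $S_u(\sqrt\varphi)$ in place of $\rho_u$. The upper bounds follow from $S_u(\sqrt\varphi)\le\rho_u$. For the lower bounds, add a normal coordinate $x_0$ to $u$ and multiply $\varphi$ by $\mathbf 1_{\{x_0>s\}}$. This preserves $\rho_u$ and $R_u$, while $S_u(\sqrt\varphi)\to\rho_u$ as $s\to\infty$.

The threshold is already reached by an exponential payout of one exponential variable. That example diverges only like $(9\gamma-8)^{-1}$. The exponent $3/2$ comes from an interaction, in which the important region of $x$ drifts slowly as $y$ grows.

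## 5. GAUSSIAN MODELS

For Gaussian inputs, every positive value of $\rho_u$ gives a guarantee. By rotation invariance, $u$ may represent any subspace, for instance that of the leading principal components.

**Theorem 2.** *Let $Y$ be standard Gaussian, and let $p(x)$ and $\varphi$ be log-concave. Then $\log J$ is concave on $(0,\infty)$, and*

$$\rho_u^{-1}\le R_u\le\rho_u^{-4}. \tag{6}$$

*Neither exponent can be improved, even at the cost of a constant factor.*

*Proof.* See Appendix B.

Thus bounded relative error is attainable on a sequence of subspaces exactly when $\rho_u$ stays away from zero. If $S_u(\sqrt\varphi)\ge0.9$, the relative variance per sample is below $0.53$, whatever the dimension and the strike.

The best Hellinger error of a partial proposal is a function of $\rho_u$ (Li et al. 2023, eq. (17)). Theorems 1 and 2 therefore also convert existing Hellinger bounds into variance bounds.

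For puts, the ED of the payout itself suffices.

**Corollary 1.** *In Theorem 2, suppose that $\varphi$ is the positive part of a concave function. Then $R_u\le9S_u(\varphi)^{-6}$.*

*Proof.* See Appendix B.

## 6. ARITHMETIC CALLS

Let the input $z=(x,y)$ be standard Gaussian. Arithmetic Asian and basket calls have the form

$$\varphi(z)=(e^{F(z)}-K)^+,\qquad F(z)=\log\sum_iw_ie^{\langle a_i,z\rangle},\qquad w_i>0.$$

Their exercise regions are complements of convex sets, so the preceding theorems do not apply.

Let $z^*$ be a point of minimal norm in $\{F\ge\log K\}$. We assume $\max_i|a_i|\le1\le|z^*|$. That is, total volatilities are at most one, and the option is at least one standard deviation out of the money. Since $F$ is convex and $F(0)<F(z^*)$, its gradient at $z^*$ does not vanish. Hence $z^*=\theta\nabla F(z^*)$ with $\theta\ge|z^*|$. Define

$$\kappa=\frac\theta4\max_{i,j}|a_i-a_j|^2,\qquad\lambda=|z^*_{-u}| .$$

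**Theorem 3.** *For each $\kappa_0\in(0,1/2)$ there is a constant $C$, depending only on $\kappa_0$, such that $\kappa\le\kappa_0$ implies*

$$\max\{\rho_u,S_u(\varphi)\}\le Ce^{-\lambda^2/8},\qquad R_u\le Ce^{C\lambda^2}. \tag{7}$$

*Consequently, $R_u\le C'\rho_u^{-C'}$ and $R_u\le C'S_u(\varphi)^{-C'}$ with $C'=C'(\kappa_0)$. For $\kappa=1/2$ there are two-asset calls with $\lambda=0$ and $\rho_u$ bounded away from zero, but $R_u\to\infty$.*

*Proof.* See Appendix C.

By (3) and (7), when $\kappa\le\kappa_0$ the relative error is bounded exactly when $z^*$ stays within bounded distance of the selected subspace.

*Example 4. Asian calls.* Take the Black–Scholes model with maturity one, $d$ equally spaced dates, $\sigma\le1$, and $r\ge\sigma^2/2$. Since $\kappa$ is invariant under rotations, we may use the random walk construction. The first $i$ entries of $a_i$ then equal $\sigma/\sqrt d$, and the others vanish.

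Both $\nabla F(0)$ and $\nabla F(z^*)$ are averages of the $a_i$ with weights nondecreasing in $i$. Each dominates $d^{-1}\sum_ia_i$ coordinatewise, and this vector has squared norm at least $\sigma^2/3$. By convexity,

$$\log\{K/S(0)\}\ge F(z^*)-F(0)\ge\theta\langle\nabla F(0),\nabla F(z^*)\rangle\ge\theta\sigma^2/3 .$$

Hence $\kappa\le\frac34\log\{K/S(0)\}$, which is below $1/2$ for $K\le1.94\,S(0)$. Theorem 3 thus covers the Asian calls of Neddermeyer (2008) with $S(0)=100$ and $K=140$ or $175$, uniformly in $d$.

## 7. CONCLUSION

An ED rule becomes a variance guarantee after two changes. The proposal should use the conditional root mean square of the payout, and the ED should be computed for its square root. For log-concave payouts, the explained fraction must exceed $8/9$ under general log-concave inputs, whereas any positive fraction suffices under Gaussian inputs.

These results concern the best partial proposal and do not include the cost of estimating it. The function $W$ is determined here only up to constant factors.

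## APPENDIX A: PROOF OF THEOREM 1

**Prerequisites.** We use Prékopa's (1973) theorem that integrating a log-concave function over some of its variables preserves log-concavity. Step 2 is a crossing argument of a classical kind; compare Barlow, Marshall, and Proschan (1963) and Fernández-Unzueta et al. (2025). The end of Step 3 adapts the formula for the derivative of a covariogram (Matheron 1975).

The letters $c$ and $C$ denote positive absolute constants. Integrals without a differential are over $x$. The variables $T$ and $T'$ are independent and standard exponential. Put

$$\gamma_a=\frac{1-a}{(1-a/2)^2}.$$

Then $\gamma_{1/2}=8/9$. For $8/9<\gamma<1$, we have $\gamma=\gamma_a$ with $a=2\delta/(1+\delta)<1/2$. In Steps 1–4 we assume $I=1$ and $\rho_u\ge\gamma=\gamma_a$.

**Step 1: Reduction to one exponential variable.** The probability $\mathbf P\{\varphi(x,Y)\ge e^w\}$ is log-concave in $(x,w)$. So the triples $(x,t,w)$ for which it is at least $e^{-t}$ form a convex set. It follows that

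$$f_t(x)=p(x)\exp\sup\big\{w:\mathbf P\{\varphi(x,Y)\ge e^w\}\ge e^{-t}\big\},\qquad t>0,$$

is log-concave in $(x,t)$ and nondecreasing in $t$. For fixed $x$, the variable $f_T(x)$ has the law of $p(x)\varphi(x,Y)$. Define

$$g_t=e^{-t/2}f_t,\qquad M(t)=\int f_t,\qquad\mu(t)=\int g_t,\qquad L=\int_0^\infty\mu(t)\,dt .$$

The functions $M$ and $\mu$ are log-concave, $M$ is nondecreasing, and $\mathbf EM(T)=1$. By Cauchy–Schwarz,

$$\rho_u=\mathbf E\int\sqrt{f_Tf_{T'}}\le\big(\mathbf E\sqrt{M(T)}\big)^2. \tag{A.1}$$

Furthermore,

$$p\,m_2=\Big(\int_0^\infty g_t^2\,dt\Big)^{1/2}\le\frac12\int_0^\infty g_t\,dt. \tag{A.2}$$

Indeed, equality holds when $f_t=\mathbf 1_{\{t>s\}}$. A nonnegative nondecreasing function is almost everywhere a mixture of such indicators, so Minkowski's inequality gives (A.2).

**Step 2: Comparison with an exponential.** Let $G(t)=(1-a)e^{at}$. We claim that

$$\mathbf E[M(T)\psi(T)]\le\mathbf E[G(T)\psi(T)] \tag{A.3}$$

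for every nonnegative, nondecreasing, convex $\psi$ on $[0,\infty)$.

We have $\mathbf E(M-G)(T)=0$, and (A.1) gives $\mathbf E\sqrt{M(T)}\ge\mathbf E\sqrt{G(T)}$. The inequality $\sqrt M-\sqrt G\le(M-G)/(2\sqrt G)$ then yields

$$\mathbf E[(M-G)(T)\,e^{-aT/2}]\ge0. \tag{A.4}$$

Unless $M=G$ almost everywhere, $\{M>G\}$ is an interval with endpoints $t_1<t_2$. If $t_2=\infty$, then $(M-G)(t)(e^{-at/2}-e^{-at_1/2})$ is nonpositive, and negative for $t>t_1$. This contradicts (A.4), so $t_2$ is finite.

Choose $B\ge0$ such that $\psi(t)+Be^{-at/2}$ takes the same value $A$ at $t_1$ and $t_2$. By convexity,

$$(M-G)(t)\,\{\psi(t)+Be^{-at/2}-A\}\le0 .$$

Taking expectations and using (A.4) proves (A.3).

The choice $\psi(t)=e^{t/2}$ gives

$$L\le\frac{2(1-a)}{1-2a}=\frac{2(1-\delta)}{1-3\delta}\le\frac4{9\gamma-8}. \tag{A.5}$$

Since $J(2)\le L/2$ by (A.2), this proves (5).

The choice $\psi(t)=(t-s)^+$ gives $M(s)e^{-s}\le e^{-(1-a)s}/(1-a)$. Also, splitting at $T=1$ and using Cauchy–Schwarz gives $\sqrt{8/9}\le\mathbf E\sqrt{M(T)}\le\sqrt{M(1)}+e^{-1/2}$. Hence

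$$\mu\le2,\qquad M(1)\ge1/9. \tag{A.6}$$

**Step 3: The bound $R_u\le CL^{3/2}$.** Because $R_u\le L^2/4$, we may assume that $L$ exceeds a large absolute constant. By the equality in (A.2) and Cauchy–Schwarz, $R_u\le L\int\sup_tg_t$. It therefore suffices to show that

$$\int\sup_tg_t\le C\sqrt L. \tag{A.7}$$

*(i) The function $\mu$ is nearly constant.* If $\log\mu$ has right derivative $-\beta<0$ at a point $s\le L/4$, then $L\le2s+2/\beta$ by (A.6). Thus $\beta\le4/L$.

Put $b=1/2-4/L$ and define

$$\nu(t)^2=M(\bar t)e^{-b\bar t},\qquad\bar t=\min(t,L/4).$$

Then $\nu$ is nondecreasing and $\nu^2\le2e$. The function $M_1(t)=\nu(t)^2e^{bt}$ agrees with $M$ up to $L/4$, and both are at most $Ce^{t/2}$. Replacing $M$ by $M_1$ thus changes $\mathbf EM(T)$ and $\mathbf E\sqrt{M(T)}$ by $O(e^{-L/8})$.

Let $\tau$ be exponential with rate $1-b$, and put $\chi=-\operatorname{Cov}(\nu(\tau),e^{-b\tau/2})$. Write this covariance with two independent copies $\tau,\tau'$ and keep only the event $\{\tau\ge2,\tau'\le1\}$. This gives $\chi\ge c\{\nu(2)-\nu(1)\}\ge0$.

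We have $\mathbf E\nu(\tau)^2=(1-b)\mathbf EM_1(T)$ and $\mathbf Ee^{-b\tau/2}=(1-b)/(1-b/2)$. Therefore

$$\mathbf E\sqrt{M_1(T)}=\frac{\mathbf E[\nu(\tau)e^{-b\tau/2}]}{1-b}\le\sqrt{\gamma_b\,\mathbf EM_1(T)}-\chi .$$

It follows that

$$\sqrt{8/9}\le\sqrt{\rho_u}\le\mathbf E\sqrt{M(T)}\le\sqrt{8/9}-\chi+C/L. \tag{A.8}$$

In particular, $\nu(2)-\nu(1)\le C/L$. Since $\nu(1)\ge c$, we obtain $\log\mu(2)-\log\mu(1)\le C/L$. By concavity and the bound on $\beta$, the function $\log\mu$ is $C/L$-Lipschitz on $[2,L/4]$.

*(ii) Two nearby slices almost coincide.* By (A.8), the two sides of (A.1) differ by at most $C/L$. Their difference is the integral of the nonnegative function

$$e^{-(t+t')/2}\Big\{\sqrt{\mu(t)\mu(t')}-\int\sqrt{g_tg_{t'}}\Big\}.$$

So the expression in braces is at most $C/L$ at some point $(s,s')\in[2,3]\times[4,5]$. By (i), $\int(\sqrt{g_s}-\sqrt{g_{s'}})^2\le C/L$. Cauchy–Schwarz then gives

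$$\int|g_s-g_{s'}|\le C/\sqrt L. \tag{A.9}$$

*(iii) The overlap persists for a time of order $\sqrt L$.* For $t>0$ and $h\ge0$, let

$$Q(t,h)=\int\min(g_t,g_{t+h}).$$

This function is jointly log-concave and nonincreasing in $h$, with $Q(t,0)=\mu(t)$. In particular,

$$Q(t,h)\ge\sqrt{Q(s,2h)\,\mu(2t-s)},\qquad t>s/2. \tag{A.10}$$

By (A.9), $Q(s,1)\ge\mu(s)-C/\sqrt L$, and $\mu(s)\ge c$ by (A.6). Apply (A.10) with $h=1/2$ and use (i). For $s\le t\le s+\sqrt L$, this gives

$$\int(g_t-g_{t+1/2})^+=\mu(t)-Q(t,1/2)\le C/\sqrt L .$$

Summing $n\le2\sqrt L$ consecutive inequalities yields $Q(s,n/2)\ge\mu(s)-Cn/\sqrt L$. Hence $Q(s,2\ell)\ge c$ for some $\ell\ge c\sqrt L$.

*(iv) Proof of (A.7).* The function $\bar Q(h)=\int_0^\infty Q(t,h)\,dt$ is log-concave, and $\bar Q(0)=L$. By (iii), (A.10), and $\mu\le2$, we have $\bar Q(\ell)\ge cL$. Log-concavity now implies

$$-\bar Q'(0+)\le\frac L\ell\log\frac{\bar Q(0)}{\bar Q(\ell)}\le C\sqrt L .$$

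For $0<r<\sup_tg_t(x)$, the set $\{t:g_t(x)>r\}$ is an interval. Its length $l(x,r)$ is positive because $f_t(x)$ is nondecreasing in $t$. Integrating over these pairs $(x,r)$ gives

$$\bar Q(h)=\iint\{l(x,r)-h\}^+\,dr\,dx .$$

By monotone convergence, $-\bar Q'(0+)=\int\sup_tg_t$. This proves (A.7). With (A.5), we conclude that $R_u\le C(9\gamma-8)^{-3/2}$.

**Step 4: The bound near $\gamma=1$.** To finish the upper bound in (4), we show that $J(2)-1\le C\epsilon$ when $\epsilon=1-\rho_u$ is small.

Put $v(x)=\operatorname{Var}\sqrt{f_T(x)}$, so that $\int v=\epsilon$. Writing the variance with two independent copies and using monotonicity gives

$$v\ge c(\sqrt{f_3}-\sqrt{f_1})^2,\qquad v\ge c\,\mathbf E[(\sqrt{f_1}-\sqrt{f_T})^2;\,T\le1]. \tag{A.11}$$

Let $\mathcal B=\{x:f_3\ge e^{1/8}f_1\}$. Outside $\mathcal B$, put $\beta=\log(f_3/f_1)<1/8$. There, log-concavity and monotonicity give $f_1\le f_t\le f_1e^{\beta t}$ for $t\ge1$. Hence (A.11) implies

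$$\mathbf E(f_T-f_1)^2\le Cf_1v+Cf_1^2\beta^2\le Cf_1v .$$

Since $\mathbf Ef_T\ge f_1/e$, we obtain

$$p(m_2-m_1)\le\frac{\operatorname{Var}f_T}{2\,\mathbf Ef_T}\le Cv\qquad\text{outside }\mathcal B. \tag{A.12}$$

On $\mathcal B$, (A.11) gives $\int_{\mathcal B}f_3\le C\epsilon$. Define

$$\tilde f_t=\sup_{0<s\le t}e^{-s/8}f_s,\qquad\tilde M(t)=\int\tilde f_t .$$

The function $\tilde f$ is jointly log-concave and nondecreasing in $t$, and $\tilde f_t\le f_t\le e^{t/8}\tilde f_t$. Outside $\mathcal B$, the log-concave function $s\mapsto e^{-s/8}f_s$ is smaller at $2$ than at $1$. So $\tilde f_t$ is constant there for $t\ge2$.

It follows that $\tilde M(3)-\tilde M(2)\le C\epsilon$. By (A.6), $c\le\tilde M(2)\le\tilde M(3)\le C$. Log-concavity thus gives $\tilde M(t)\le\tilde M(3)e^{C\epsilon t}$ for $t\ge3$. For small $\epsilon$ and all $t>0$,

$$\int_{\mathcal B}\tilde f_t\le\int_{\mathcal B}f_3+\{\tilde M(t)-\tilde M(3)\}^+\le C\epsilon(1+t)e^{t/8}.$$

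By (A.2),

$$\int_{\mathcal B}pm_2\le C\epsilon\int_0^\infty(1+t)e^{-t/4}\,dt\le C\epsilon .$$

Together with (A.12), this proves $J(2)-1\le C\epsilon$.

**Step 5: Lower bounds.** Let $Y$ be standard exponential. For $\varphi=e^{ay}$ we have $\rho_u=\gamma_a$ and $R_u-1=a^2/(1-2a)$. This gives $W(\gamma)\ge1-\gamma$. The case $a=1/2$ gives $W(8/9)=\infty$.

Next, for small $\eta>0$, take $a=1/2-\eta^2$ and

$$\varphi(x,y)=\exp\{ay-(x-\eta y)^2/2\}.$$

Let $X$ be uniform on $[-n,n]$. As $n\to\infty$, the quantity $2nJ(\alpha)$ converges to $\bar J(\alpha)=\int m_\alpha$. Gaussian integration gives $\bar J(1)=\sqrt{2\pi}/(1-a)$ and

$$\bar J(1/2)=\sqrt{2\pi}\,\mathbf E\,e^{a(Y+Y')/2-\eta^2(Y-Y')^2/8}\ge\frac{\sqrt{2\pi}}{(1-a/2)^2}\Big(1-\frac{4\eta^2}9\Big).$$

The inequality uses $e^{-s}\ge1-s$ and $1-a/2\ge3/4$. Since $\gamma_a=\frac89\{1+\frac23\eta^2+O(\eta^4)\}$, we get $9\rho_u-8>\eta^2$ for small $\eta$ and large $n$.

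On the other hand, for $0\le x\le1/\eta$,

$$m_2(x)^2\ge\int_{x/\eta}^{(x+1)/\eta}e^{-2\eta^2y-(x-\eta y)^2}\,dy\ge c/\eta .$$

Thus $\bar J(2)\ge c\eta^{-3/2}$, and $R_u\ge c\eta^{-3}$ for large $n$. Taking $\eta^2=9\gamma-8$ proves the lower bound in (4) near $8/9$. The first example covers the remaining range. ∎

## APPENDIX B: PROOFS OF THEOREM 2 AND COROLLARY 1

**Proof of Theorem 2.** First suppose that $\log\varphi$ is Lipschitz. The formula of Boué and Dupuis (1998), in the form given by Chen (2023, Lemma 1), states that

$$\log m_\alpha(x)=\sup_v\mathbf E\Big[\log\varphi\Big(x,B_1+\int_0^1v_s\,ds\Big)-\frac1{2\alpha}\int_0^1|v_s|^2ds\Big].$$

Here $B$ is a standard Brownian motion, and $v$ ranges over the square integrable progressively measurable processes.

The expectation is jointly concave in $(x,\alpha,v)$, because $|v|^2/\alpha$ is jointly convex. Maximizing over $v$ preserves concavity in $(x,\alpha)$. Prékopa's theorem then shows that $J(\alpha)=\int m_\alpha p$ is log-concave.

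In general, changing $\varphi$ on a null set makes it upper semicontinuous. The concave functions

$$z\mapsto\sup_{z'}\{\log\varphi(z')-n|z-z'|\}$$

are Lipschitz for large $n$ and decrease to $\log\varphi$. Dominated convergence extends the log-concavity of $J$ to $\varphi$.

Since $1=\frac23\cdot\frac12+\frac13\cdot2$, we obtain $I^3\ge J(1/2)^2J(2)$. This is the upper bound in (6). The lower bound is (3).

For $\varphi=e^{ty}$ we have $R_u=\rho_u^{-1}=e^{t^2}$, so the exponent $1$ is optimal. For the exponent $4$, take standard normal scalars $X,Y$ and the indicator of $\{\sqrt{1-b^2}\,x+by\ge t\}$, with $0<b<1$. As $t\to\infty$, Laplace's method gives

$$\log J(\alpha)\sim-\frac{t^2}{2(1-b^2+\alpha b^2)} .$$

Hence $\rho_u\to0$ and $\log R_u/\log(1/\rho_u)\to2(2-b^2)/(1+b^2)$. This limit approaches $4$ as $b\to0$. ∎

**Proof of Corollary 1.** By Prékopa's theorem, $\mathbf P(\varphi>t)$ is log-concave for $t\ge0$. For such a tail, $\mathbf E\varphi^r/\Gamma(r+1)$ is log-concave in $r>0$ (Barlow et al. 1963). The values $r=1,2,4$ give $I^2\,\mathbf E\varphi^4\le3(\mathbf E\varphi^2)^3$.

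Write $\varphi'=\varphi(X,Y')$. By Hölder's inequality,

$$\{S_u(\varphi)\,\mathbf E\varphi^2\}^3\le(\mathbf E\varphi\varphi')^3\le\big(\mathbf E\sqrt{\varphi\varphi'}\big)^2\,\mathbf E[(\varphi\varphi')^2]\le\rho_u^2I^2\,\mathbf E\varphi^4 .$$

Thus $\rho_u^2\ge S_u(\varphi)^3/3$, and (6) applies. ∎

## APPENDIX C: PROOF OF THEOREM 3

**Prerequisites.** Constants may now depend on $\kappa_0$. Rescale $K$ and the $w_i$ together so that $K=\theta$. Put $t=|z^*|$ and $b=|z_u^*|$, so that $t^2=b^2+\lambda^2$.

Substitute $z=z^*+\zeta$, and let $\mathbf E_0$ denote expectation for standard Gaussian $\zeta$. Let $\pi_i\propto w_ie^{\langle a_i,z^*\rangle}$ be probability weights, and put $\bar a=\sum_i\pi_ia_i=z^*/\theta$. Define

$$U=\langle z_u^*,\zeta_u\rangle,\qquad V=\langle z_{-u}^*,\zeta_{-u}\rangle,\qquad D=\theta\log\sum_i\pi_ie^{\langle a_i-\bar a,\zeta\rangle}.$$

Jensen's inequality gives $D\ge0$. With $H=U+V+D$, the payout is $\varphi=\theta(e^{H/\theta}-1)^+\ge H^+$. The likelihood ratio of the substitution is $e^{-t^2/2-U-V}$. Since $U+V\sim\mathcal N(0,t^2)$ and $t\ge1$,

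$$\mathbf E\varphi^j\ge c\,e^{-t^2/2}/t,\qquad j=1,2. \tag{C.1}$$

Fix $0<\epsilon\le1/10$ with $(2+3\epsilon)\kappa_0<1$. If $\theta\le1/\epsilon$, then $\lambda\le t\le1/\epsilon$ and $\mathbf E\varphi^2\le e^2\theta^2$. In this case (7) follows from (C.1) and $R_u\le\mathbf E\varphi^2/I^2$. We therefore assume $\theta>1/\epsilon$, which implies

$$\varphi\le8e^{H/8}\mathbf 1_{\{H\ge0\}}. \tag{C.2}$$

For $r>0$, let $\omega$ be the sum of $\lceil r\theta\rceil$ independent draws of $a_i-\bar a$ under $\pi$. Since $D\ge0$,

$$e^{rD}\le\mathbf E_\omega e^{\langle\omega,\zeta\rangle}. \tag{C.3}$$

Put $\beta=(r+\epsilon)\kappa_0$. Then $\mathbf E|\omega|^2\le2\beta$. The bounded differences inequality (McDiarmid 1989) gives $\mathbf P(|\omega|\ge\sqrt{2\beta}+v)\le e^{-v^2/(2\beta)}$ for $v>0$. Hence

$$\mathbf Ee^{s|\omega|^2/2}\le C(s,\beta)\qquad\text{if }s\beta<1. \tag{C.4}$$

Finally, a Gaussian shift and the bound on the normal density give, for all vectors $\ell$ and $\xi$,

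$$\mathbf E_0e^{-\epsilon|\langle\ell,\zeta\rangle|+\langle\xi,\zeta\rangle}\le\frac{C\,e^{|\xi|^2/2}}{1+|\ell|}. \tag{C.5}$$

**The bound on $R_u$.** Use the proposal $q(z_u^*+\zeta_u)=p(\zeta_u)e^{-\epsilon|U|}/Z$. By (C.5), its normalizing constant satisfies $Z\le C/(1+b)$. Moreover,

$$I^2R(q)=Ze^{-b^2-\lambda^2/2}\,\mathbf E_0[\varphi^2e^{-2U-V+\epsilon|U|}].$$

On $\{H\ge0\}$ we have $-U=-H+V+D$ and $|U|\le H+|V|+D$. By (C.2), the integrand is at most

$$Ce^{-\epsilon|U|+(2+2\epsilon)D}(e^{4V}+e^{-4V}).$$

Apply (C.3) with $r=2+2\epsilon$, for which $\beta<1$. By (C.5) and (C.4), the expectation is at most

$$\frac C{1+b}\,\mathbf Ee^{(|\omega|+4\lambda)^2/2}\le\frac{Ce^{C\lambda^2}}{1+b}.$$

Now (C.1) and $t\le(1+b)(1+\lambda)$ give $R_u\le Ce^{C\lambda^2}$.

**The bound on the explained fractions.** Let $\psi$ be $\sqrt\varphi$ or $\varphi$. A prime indicates that the unselected coordinates are resampled. A bar denotes the average of the primed and unprimed values. Then

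$$\mathbf E\psi\psi'=e^{-b^2/2-\lambda^2}\,\mathbf E_0[\psi\psi'e^{-U-2\bar V}].$$

By (C.2), $\psi\psi'\le Ce^{\bar H/4}\mathbf 1_{\{\bar H\ge0\}}$. Since $U+\bar V=\bar H-\bar D$, the integrand is at most

$$Ce^{-\epsilon|U+\bar V|+(1+\epsilon)\bar D-\bar V}.$$

Apply (C.3) to $D$ and $D'$ with $r=(1+\epsilon)/2$ and independent vectors $\omega,\omega'$. Here $\beta<1/3$. Then apply (C.5) in the variables $(\zeta_u,\zeta_{-u},\zeta'_{-u})$. We have $|\ell|^2=b^2+\lambda^2/2\ge t^2/2$ and

$$\xi=(\omega_u+\omega_u',\ \omega_{-u}-z_{-u}^*/2,\ \omega_{-u}'-z_{-u}^*/2).$$

This vector satisfies $|\xi|^2\le3|\omega|^2+3|\omega'|^2+\frac34\lambda^2$. By (C.4) with $s=3$,

$$\mathbf E\psi\psi'\le Ct^{-1}e^{-t^2/2-\lambda^2/8}.$$

Dividing by $\mathbf E\psi^2$ and using (C.1) completes the proof of (7).

**Sharpness.** Take $\varphi\propto(e^{\sigma x}\cosh\sigma y-e^{1/2})^+$ and let $\sigma\to0$. On the boundary of the exercise region,

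$$\sigma^2|z|^2=(\tfrac12-\log\cosh\sigma y)^2+\sigma^2y^2\ge\tfrac14 .$$

Hence $z^*=(1/(2\sigma),0)$, $\theta=1/(2\sigma^2)$, $\kappa=1/2$, and $\lambda=0$. Moreover, $D=\theta\log\cosh\sigma y$ is at most $y^2/4$ and converges to it. Using $v=U$ as integration variable,

$$\sqrt{2\pi}\,te^{t^2/2}J(\alpha)=\int_{\mathbb R}e^{-v-v^2/(2t^2)}\,\mathbf E_0[\varphi^\alpha\mid U=v]^{1/\alpha}\,dv .$$

For $\alpha=1/2$ the right side is at least $c$, because $\varphi\ge v^+$. For $\alpha=1$ it is at most $C\,\mathbf Ee^{Y^2/4}<\infty$, by (C.2). So $\rho_u\ge c$.

For $\alpha=2$, Fatou's lemma bounds its lower limit from below by

$$\int_0^\infty e^v\,\mathbf P\{Y^2\ge4(1+v)\}^{1/2}\,dv\ge c\int_0^\infty(1+v)^{-1/4}\,dv=\infty .$$

Therefore $R_u\to\infty$. ∎
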